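# Topology of the oracle in simplicial approximation of closed manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Caillerie and Michel, a simplicial complex is judged by the risk of the estimator that projects a noisy observation onto it. We show that this risk determines the topology of the sampled object in the following setting. Points are drawn with a positive Lipschitz density on a closed $C^2$ submanifold $G$ of $\mathbb R^D$. They are observed with isotropic Gaussian noise whose level $\sigma$ lies below a threshold depending on $D$, the reach and the density. Then every minimizer of the risk among *all* closed sets, with no constraint and no penalty, has reach at least $\sigma/3$ and is homotopy equivalent to $G$. For a complex lying within $O(\sigma)$ of $G$ and having small excess risk, a power of that excess bounds the scale of spurious topological features. The homotopy type is also recovered, with high probability, by minimizing an empirical criterion that requires neither $\sigma$ nor the dimension $k$ of $G$, once $n/\ln n$ is a large enough multiple of $\sigma^{-k}$.

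**Keywords:** geometric inference, simplicial complexes, model selection, oracle, reach, homotopy type.

## 1 Introduction

Least squares is the usual way to fit a shape to a point cloud. For affine subspaces it gives PCA. For curved shapes it is harder to use, because a larger set always fits better. Principal curves [13] are critical points of the mean squared distance, but in the plane they are saddle points [8], which led Gerber and Whitaker [11] to change the objective. A bound on the length restores the existence of minimizers. However, under mild assumptions the optimal connected sets of bounded length contain no loops [16], so they miss the topology of a circle.

Computational geometry starts from topology instead. If a sample is close to a manifold in Hausdorff distance, unions of balls around it, and the associated complexes, have the right homotopy type over a range of radii [7, 15]. For small Gaussian noise, homology can be recovered by cleaning the sample [2] or from density level sets [3]. There are also constructions of smooth manifolds close to the true one [10], most recently from log-density ridges [18]. Each of these procedures is designed around the shape to be found, and takes a scale, a level or the intrinsic dimension as input.

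Caillerie and Michel [5] proposed a statistical definition of a good complex. Each complex defines an estimator of the noiseless points, by projection. The best complex, called the *oracle*, is the one whose estimator has the smallest risk. They derived a penalty for tracking the oracle, and suggested that the selected scale could be used to recover topology. Their results concern the risk only. The question behind their programme is whether a statistically optimal shape has any reason to be topologically correct.

In a fixed collection of complexes the answer depends on the collection. We therefore let all complexes compete, in every dimension, together with their limits. This amounts to minimizing the risk over all closed sets. There is no evident reason for a minimizer to be regular, since piercing small holes in a set, or replacing it by a fine net, hardly changes its risk.

Our main result is that, for a closed manifold with a positive Lipschitz density and sufficiently small Gaussian noise, every minimizer has positive reach and the homotopy type of the manifold. This holds for the minimizer itself, with no thickening. The proof shows that a topological defect can always be exploited to lower the risk by adding a single vertex. It therefore also gives a quantitative statement for nearly optimal complexes close to the manifold. It is stable enough to apply to an empirical criterion.

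By Stein's formula [19], which Hansen and Sokol [12] studied for projections onto closed sets, the risk is an average squared distance against a *signed* weight. Location problems with signed weights appear in the work of Buttazzo, Santambrogio and Stepanov [4]. We know of no earlier result identifying the topology of a risk minimizer over all closed sets. We do not claim better sample sizes or Hausdorff rates than the dedicated methods above.

Section 2 describes the model. Section 3 contains the main results and the vertex argument. Section 4 treats selection from data, and Section 5 studies the position of the oracle. A discussion follows, and the localization of minimizers is proved in the Appendix.

## 2 Statistical model and geometric tools

Let $\mathcal F$ be the family of nonempty closed subsets of $\mathbb R^D$. For $C\in\mathcal F$, write $d_C$ for the Euclidean distance to $C$ and $C^r=\{d_C\le r\}$ for its offsets. Almost every $y$ has a unique nearest point $\pi_C(y)$, and there $\nabla d_C^2(y)=2(y-\pi_C(y))$. The *reach* of $C$ is the largest $r$ such that the nearest point is unique whenever $d_C(y)<r$. The Hausdorff distance is denoted $d_H$.

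### 2.1 The risk of a set

We observe independent copies $X_1,\dots,X_n$ of
$$X=\bar x+\sigma\xi,$$
where $\bar x$ has law $\mu$ and $\xi$ is an independent standard Gaussian vector of $\mathbb R^D$. The following assumption is in force throughout.

**(M)** The set $G$ is a compact $C^2$ submanifold without boundary, of dimension $1\le k<D$ and reach at least $\tau$. The law $\mu$ has a density $f>0$ with respect to the volume of $G$, and $|\ln f(x)-\ln f(x')|\le |x-x'|/\tau$ on $G$.

Any closed $C^2$ submanifold with a positive Lipschitz density satisfies (M) for some $\tau>0$. Set $q=D-k$, $f_-=\min f$ and $f_+=\max f$. Up to normalization, the integrated risk of [5] is
$$\mathcal R(C)=\mathbb E\,|\pi_C(X)-\bar x|^2 .$$
An *oracle* is a minimizer of $\mathcal R$ on $\mathcal F$, and $\mathcal R^*$ is its risk. By Lemma 1 below, oracles exist and $\mathcal R^*$ is also the infimum of the risk over finite simplicial complexes.

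### 2.2 Distance functions and complexes

A point $y\notin C$ is *critical* for $d_C$ if it lies in the convex hull of its nearest points in $C$. We use four standard facts.

- **(F1)** The map $\pi_C$ is continuous on $\{d_C<\operatorname{reach}C\}$ [9].
- **(F2)** If $C$ is compact and $d_C$ has no critical value in $[r,r']$, with $r>0$, then $C^r$ and $C^{r'}$ are homotopy equivalent (the isotopy lemma, see [7]).
- **(F3)** If $d=d_H(C,G)<\tau/17$, then $C^r$ is homotopy equivalent to $G$ for $4d<r<\tau-3d$ [7].
- **(F4)** For $x\in G$ and $r\le\tau/4$, the set $G\cap B(x,r)$ is a graph over the tangent plane at $x$, with slope $O(r/\tau)$ and volume comparable to $r^k$ [1, 9].

When $C$ is a finite set of landmarks, its $\alpha$-complex of radius $r$ is homotopy equivalent to $C^r$, by the nerve lemma.

## 3 Topology of the oracle

In Sections 3 and 4 and in the Appendix, theorems are stated for general $\sigma$. Lemmas, propositions and proofs use units in which $\sigma=1$. This replaces $\tau$, $f$ and $\mathcal R$ by $\tau/\sigma$, $\sigma^kf$ and $\mathcal R/\sigma^2$. The letter $A$ denotes a large constant that may change from line to line and depends only on $D$ and on its subscripts.

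### 3.1 Distance functionals with signed weights

Let $\varphi$ be the standard Gaussian density of $\mathbb R^D$ and $p=\mu*\varphi$. Define
$$w=p-\Delta p=\mu*\kappa,\qquad \kappa(y)=(D+1-|y|^2)\varphi(y),\qquad m(y)=\int e^{-|y-x|}\,d\mu(x).$$
Then $\int\kappa=1$, and $w<0$ outside $G^K$, where $K=\sqrt{D+4}+1$.

To cover empirical criteria we allow perturbations of $w$. A measurable function $v$ is called an *$\varepsilon$-weight* if
$$\tau\ge 1/\varepsilon,\qquad |v-w|\le\varepsilon m,\qquad v\le 0\ \text{ outside } G^K .$$
We put $J_v(C)=\int d_C^2\,v$. For small $\varepsilon$ we can write $v=\int\kappa_x\,d\mu(x)$ with
$$|\kappa_x(y)|\le Ae^{-|y-x|},\qquad \int\kappa_x\ge\tfrac12. \tag{1}$$
It suffices to take $\kappa_x(y)=\kappa(y-x)+e^{-|y-x|}(v-w)(y)/m(y)$. For $v=w$, (1) needs no condition on $\tau$.

**Lemma 1.** *We have $\mathcal R=D+J_w$ on $\mathcal F$. Under (1), the functional $J_v$ is continuous for locally uniform convergence of distance functions, and attains its minimum on $\mathcal F$.*

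*Proof.* Almost surely $\pi_C(X)-\bar x=\xi-\frac12\nabla d_C^2(X)$. Expanding the square and integrating by parts gives
$$\mathcal R(C)=D+\mathbb E\,d_C^2(X)-\mathbb E\langle\xi,\nabla d_C^2(X)\rangle=D+\int d_C^2\,(p-\Delta p).$$
Continuity follows from dominated convergence. Next,
$$|d_C^2(y)-d_C^2(x)|\le|y-x|\,(2d_C(x)+|y-x|), \tag{2}$$
so $\int d_C^2\kappa_x\ge\frac12d_C(x)^2-A(1+d_C(x))$. Along a minimizing sequence, $d_C(0)$ is therefore bounded. A subsequence of the distance functions converges locally uniformly, and the limit is the distance to a set of $\mathcal F$. ∎

Covering large balls by balls of radius $\tau/4$, we obtain from (F4) and (M), for $x\in G$,
$$\mu(B(x,r))\le Af(x)r^ke^{2r/\tau}\quad(r>0),\qquad \mu(B(x,r))\ge f(x)r^k/A\quad(r\le\tau/4). \tag{3}$$

By *coordinates at $x\in G$* we mean orthonormal coordinates $y=(s,z)\in\mathbb R^k\times\mathbb R^q$ with origin $x$ and tangent plane $P=\{z=0\}$. By (F4), as $\tau\to\infty$, we have $d_G\to d_P$ locally uniformly, and $\mu/f(x)$ converges vaguely to the Lebesgue measure of $P$. This holds along any sequence of triples $(G,\mu,x)$. Let $\gamma$ be the standard Gaussian density of $\mathbb R^q$, and set
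$$w_0(y)=\int_P\kappa(y-x')\,dx'=(q+1-|z|^2)\gamma(z).$$

**Lemma 2.** *Let $R,\beta>0$, and let $v$ be an $\varepsilon$-weight with $\varepsilon$ small in terms of $D,R,\beta$. In coordinates at any $x\in G$, every point of $\Omega_R=\{y:|y|\le d_G(y)+R\}$ satisfies*
$$|z|\ge |y|/2-R-1,\qquad |v(y)/f(x)-w_0(y)|\le\beta e^{-|y|/4}.$$

*Proof.* For the first inequality we may assume $|y|\ge R+1$ and $s\ne0$. Put $t=2(R+1)$ and $e=(s/|s|,0)$. For small $\varepsilon$ we have $d_G(te)\le1$, so $|y|-R-1\le|y-te|$. Squaring gives $|s|\le|y|/2+R+1$, which proves the inequality. In particular $|w_0|\le A_Re^{-|y|/2}$ on $\Omega_R$.

For $y\in\Omega_R$ and $x'\in G$,
$$|y-x'|\ge\tfrac34(|y|-R)+\tfrac14(|x'|-|y|).$$
By (3), $|v|\le Am\le A_Rf(x)e^{-|y|/2}$ on $\Omega_R$. This proves the second inequality outside a ball whose radius depends only on $D,R,\beta$. On that ball $m/f(x)$ is bounded, and $w/f(x)\to w_0$ uniformly as $\varepsilon\to0$, by vague convergence and (3). ∎

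### 3.2 Main results

The first step places minimizers close to $G$ on the scale of the noise. It is proved in the Appendix.

**Proposition 1.** *There is $K_1\ge K$, depending only on $D$, with the following property. Let $L,\delta>0$, and let $v$ be an $\varepsilon$-weight with $\varepsilon$ small in terms of $D,L,\delta$.*

*(i) If $C$ minimizes $J_v$, so does $C\cap G^{K_1}$. If moreover $v=w$, then $C\subset G^{K_1}$.*

*(ii) If $C\subset G^L$ and $J_v(C)\le\min J_v+\varepsilon f_-$, then $d_H(C,G)\le\delta$.*

Hausdorff proximity gives no information on the topology of $C$ itself. That information comes from the next result.

**Proposition 2.** *Let $v$ be an $\varepsilon$-weight with $\varepsilon$ small in terms of $D$, and let $d_H(C,G)\le1/12$. Let $y_0$ be a point with $\rho=d_C(y_0)\in(0,1/3)$, and let $0<t<\rho$. Then at least one of the following holds.*

*(a) Some point $c$ satisfies $J_v(C)-J_v(C\cup\{c\})\ge f_-(\rho-t)^{D+2}/A$.*

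*(b) Some unit vector $u$ satisfies $d_C\big(y_0+(\tfrac13-t)u\big)\ge\tfrac13$.*

*Proof.* Use coordinates at $x=\pi_G(y_0)$, so that $|y_0|<5/12$. For $|c|<1$, put
$$\psi_c(y)=d_C^2(y)-|y-c|^2=\inf_{c'\in C}\big\{2\langle y,c-c'\rangle+|c'|^2-|c|^2\big\}.$$
This function is concave. The open convex set $V_c=\{\psi_c>0\}$ is the Voronoi cell of the new vertex $c$, and it is contained in $\Omega_2$. Moreover
$$J_v(C)-J_v(C\cup\{c\})=\int(\psi_c)_+\,v .$$

*Choice of the vertex.* Define
$$F(c)=\int(\psi_c)_+^2\,\gamma(z)\,dy .$$
By Lemma 2 and dominated convergence, $F$ is $C^1$ on the unit ball. For $c\notin C$,
$$\nabla F(c)=4M\,(g-c),$$
where $M>0$ is the mass and $g\in V_c$ the barycentre of the measure $(\psi_c)_+\gamma\,dy$.

Let $c$ minimize $F$ on the closed ball $\bar B(y_0,t)$. Then $d_C(c)\ge\rho-t$, so $c\in V_c$. By the first-order condition, either $g=c$, or
$$c=y_0-tu,\qquad g=c+lu$$
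for a unit vector $u$ and some $l>0$. If $l\ge1/3$, convexity gives $c+u/3\in V_c$, which implies (b). In all remaining cases $|g-y_0|\le1/3$, so $|g|\le3/4$. We show that (a) then holds.

*The gain for the flat weight.* The function $(y,\zeta)\mapsto(\psi_c)_+(y)\gamma(z-\zeta)$ is log-concave on $\mathbb R^D\times\mathbb R^q$. By Prékopa's theorem [17], its integral $\Psi(\zeta)$ with respect to $y$ is log-concave. Now $\Delta\ln\Psi(0)+q$ is the trace of the covariance of $z$ under $M^{-1}(\psi_c)_+\gamma\,dy$. This trace is therefore at most $q$, and the mean of $|z|^2$ is at most $q+|g|^2$. Hence
$$\int(\psi_c)_+\,w_0\ \ge\ (1-|g|^2)M\ \ge\ \tfrac7{16}M. \tag{4}$$

*The gain for $v$.* Since $\psi_c$ is concave and $\psi_c(c)>0$, we have $\psi_c(c+N(y-c))\le N\psi_c(y)$ for $N\ge1$. Thus
$$\int_{B(c,N)}(\psi_c)_+\le N^{D+1}\int_{B(c,1)}(\psi_c)_+\le AN^{D+1}M .$$
Summing over integers $N$ gives $\int(\psi_c)_+e^{-|y|/4}dy\le AM$. By (4) and Lemma 2 with $\beta$ small,
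$$\int(\psi_c)_+\,v\ge f(x)M/4 .$$
Finally $\psi_c\ge(\rho-t)^2/2$ on $B(c,(\rho-t)/4)$, so $M\ge(\rho-t)^{D+2}/A$. ∎

Adding a vertex amounts to taking the maximum of the convex function $|y|^2-d_C^2(y)$ and an affine function. Such perturbations are classical in problems with a convexity constraint [6]. The difficulty here is that the cell of the new vertex reaches the region where the weight is negative. The auxiliary function $F$ selects a vertex for which the positive region prevails.

We can now state the main theorem.

**Theorem 1.** *For every $D$ and $\delta>0$ there is $\varepsilon_0=\varepsilon_0(D,\delta)>0$ such that, under (M) with $\sigma\le\varepsilon_0\tau$, every oracle $C$ satisfies:*

1. *$d_H(C,G)\le\delta\sigma$;*
2. *the reach of $C$ is at least $\sigma/3$;*
3. *$\pi_G:C\to G$ is a homotopy equivalence, with homotopy inverse $\pi_C:G\to C$.*

*Proof.* We may assume $\delta\le1/12$. We prove the three claims for any minimizer $C\subset G^{K_1}$ of $J_v$, where $v$ is an $\varepsilon$-weight and $\varepsilon$ is small. By Lemma 1 and Proposition 1(i), this covers all oracles. The first claim is Proposition 1(ii).

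Let $\rho=d_C(y_0)\in(0,1/3)$. Minimality excludes case (a) of Proposition 2, so (b) holds for all $t<\rho$. Letting $t\to\rho$ along a subsequence, we find a unit vector $u$ such that every nearest point $c'$ of $y_0$ satisfies
$$\tfrac13\le\big|y_0-c'+(\tfrac13-\rho)u\big|\le\rho+(\tfrac13-\rho).$$
Equality in the triangle inequality forces $c'=y_0-\rho u$. The nearest point is thus unique, which is the second claim.

By (F1), the map $(t,c)\mapsto\pi_C((1-t)c+t\pi_G(c))$ is continuous on $[0,1]\times C$. It joins the identity of $C$ to $\pi_C\circ\pi_G$. Likewise $\pi_G((1-t)x+t\pi_C(x))$ joins the identity of $G$ to $\pi_G\circ\pi_C$. ∎

The same conclusion cannot hold for all nearly optimal complexes, since a fine finite net of an oracle is nearly optimal. What the excess risk controls is the scale of the topological errors. Put
$$e(C)=\frac{\mathcal R(C)-\mathcal R^*}{f_-\,\sigma^{k+2}} .$$

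**Theorem 2.** *For every $D$ and $L\ge1$ there is $\varepsilon_0=\varepsilon_0(D,L)>0$ such that the following holds under (M) with $\sigma\le\varepsilon_0\tau$. Let $C\subset G^{L\sigma}$ be a simplicial complex, or any nonempty closed set, with $e(C)\le\varepsilon_0$. Then $C^r$ is homotopy equivalent to $G$ whenever*
$$A\,\sigma\,e(C)^{1/(D+2)}<r\le\tau/2 .$$

*Proof.* Proposition 1(ii) gives $d_H(C,G)\le1/20$, so (F3) covers $r\in[1/4,\tau/2]$. Let $y_0$ be a critical point of $d_C$ with value $\rho\le1/4$, and take $t=\rho/2$. For any unit vector $u$, some nearest point $c'$ satisfies $\langle c'-y_0,u\rangle\ge0$. Therefore
$$\big|y_0+(\tfrac13-t)u-c'\big|^2\le(\tfrac13-\tfrac\rho2)^2+\rho^2<\tfrac19 .$$
Case (b) of Proposition 2 fails, and (a) gives $\rho^{D+2}\le Ae(C)$. We conclude with (F2). ∎

Two remarks are in order. First, Theorem 2 converts a risk bound into a topological guarantee. Among complexes contained in $G^{L\sigma}$, any selection rule whose risk tends to $\mathcal R^*$ is eventually correct at every fixed radius in $(0,\tau/2]$. When $C$ is a set of landmarks, this is a statement about its $\alpha$-complexes.

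Second, the lower end of the range tends to zero *at a fixed noise level*. Fact (F3) cannot give this. In the smooth case, Proposition 3 below shows that the oracle stays at Hausdorff distance at least of order $\sigma^2$ from $G$.

## 4 Selection from the data

We now replace $w$ by an estimate. The procedure uses a small constant $h$ and a large constant $\Lambda$, which do not depend on $G$, $k$, $f$, $\tau$ or $\sigma$. Let $\nu_n$ be the empirical measure, and let $Q_n(r)=\sup_y\nu_n(B(y,r))$. Write $\omega_j$ for the volume of the unit ball of $\mathbb R^j$, and $\chi_b$ for the probability density proportional to $(1-|y|^2/b^2)_+^6$.

1. Let $\hat r$ be the smallest $r\in2^{\mathbb Z}$ with $Q_n(r)\ge\Lambda\ln n/n$ and $Q_n(2r)\le2^{D-1/2}Q_n(r)$. Put $r_-=h\hat r$ and $r_+=\hat r/h$.
2. Let $\hat k\in\{1,\dots,D-1\}$ be closest to $\log_2(Q_n(2r_+)/Q_n(r_+))$. Define $\hat\sigma$ by
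$$(2\pi\hat\sigma^2)^{(D-\hat k)/2}=\frac{Q_n(r_+)}{\omega_{\hat k}\,r_+^{\hat k}}\cdot\frac{\omega_D\,r_-^D}{Q_n(r_-)} .$$
3. Put $\hat p=\nu_n*\chi_{h\hat\sigma}$, $\ \hat w=\hat p-\hat\sigma^2\Delta\hat p$, $\ \lambda=\Lambda\ln n/(n\hat\sigma^D)$ and $\hat v=\hat w\,\mathbf 1_{\{|\hat w|\ge\lambda\}}$.
4. Let $\hat C$ be any minimizer of $\operatorname{crit}(C)=\int d_C^2\,\hat v$ among the nonempty closed subsets of $\hat S=\{\hat w\ge\lambda\}$.

**Theorem 3.** *For every $D$ and $\delta>0$ there are $h,\Lambda,\varepsilon_0>0$, depending only on $D$ and $\delta$, with the following property. Assume (M), $n\ge2$, and*
$$\sigma\le\varepsilon_0\tau,\qquad \ln n\le\varepsilon_0\,nf_-\sigma^k .$$
*Then, with probability at least $1-1/n$, the procedure is well defined, every $\hat C$ satisfies the three conclusions of Theorem 1, and $\mathcal R(\hat C)\le\mathcal R^*+\delta\sigma^2$.*

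*Proof.* The procedure commutes with dilations, so let $\sigma=1$. We choose $h$ first, then $\Lambda$, then $\varepsilon_0$. Let $\nu$ be the law of $X$. By the relative Vapnik–Chervonenkis inequalities [20, Theorem 5.1], with probability at least $1-1/n$ all balls $B$ satisfy
$$|\nu_n(B)-\nu(B)|\le\sqrt{\ell\,\nu(B)}+\ell,\qquad \ell=A\ln n/n . \tag{5}$$
We work on this event. Note that $\ell\le A\varepsilon_0f_-$.

*The noise level.* Put $Q(r)=\sup_y\nu(B(y,r))$ and $Q_0(r)=\int_{B(0,r)}\gamma(z)\,dy$. By (3), $p\le Af_+e^{-d_G}$. In coordinates at $x$, we have $p/f(x)\to\gamma$ locally uniformly as $\varepsilon_0\to0$. Among balls of a given radius, those centred on $P$ maximize $\int\gamma$. Hence $Q/(f_+Q_0)\to1$ uniformly on bounded ranges of $r$. Also,
$$Q_0(r)\sim\omega_D(2\pi)^{-q/2}r^D\quad(r\to0),\qquad Q_0(r)\sim\omega_kr^k\quad(r\to\infty). \tag{6}$$
There are thus $r_1<r_2$, depending only on $D$, such that $Q_0(2r)/Q_0(r)$ exceeds $2^{D-1/4}$ for $r\le r_1$ and is less than $2^{D-3/4}$ for $r\ge r_2$.

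For large $\Lambda$, (5) shows that $Q_n/Q$ is within $1\%$ of $1$ wherever $Q_n\ge\Lambda\ln n/n$. It also shows that $Q_n/Q\to1$ uniformly on $r\ge hr_1$ as $\varepsilon_0\to0$. Therefore $r_1\le\hat r\le2r_2$. By (6), taking $h$ and then $\varepsilon_0$ small gives $\hat k=k$ and makes $|\hat\sigma-1|$ as small as we wish.

*The weight.* Put $b=h\hat\sigma\le1$, $\tilde p=p*\chi_b$ and $\tilde w=\tilde p-\hat\sigma^2\Delta\tilde p$. Smoothness of $\varphi$ gives
$$|\tilde w-w|\le A(h+|\hat\sigma-1|)\,m. \tag{7}$$
Let $W(r)$ be the radial profile of $\chi_b-\hat\sigma^2\Delta\chi_b$. Then
$$(\hat w-\tilde w)(y)=-\int_0^b(\nu_n-\nu)(B(y,r))\,W'(r)\,dr .$$
The exponent $6$ ensures that $|W'(r)|\le A_h\sqrt{\chi_b(r)}$. Moreover $\chi_b(r)\,\nu(B(y,r))\le\tilde p(y)$. So (5) yields
$$|\hat w-\tilde w|\le A_h\big(\sqrt{\ell\tilde p}+\ell\big). \tag{8}$$

Since $\hat\sigma^2\ge1/2$, we have $p-\hat\sigma^2\Delta p\le-p$ wherever $d_G^2\ge D+4$. Outside $G^K$ it follows that $\tilde w\le-\tilde p$, and (8) gives $\hat w\le A_h\ell<\lambda$ for large $\Lambda$. Thus $\hat S\subset G^K$, and $\hat v\le0$ outside $G^K$.

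Let $\bar p(y)=\int e^{-2|y-x|}d\mu(x)$, so that $\tilde p+|\tilde w|\le A\bar p$. Where $\bar p<\ell$, (8) gives $|\hat w|<\lambda$, hence $\hat v=0$. Where $\bar p\ge\ell$, we use (8) together with $|\hat v-\hat w|\le\lambda$. In both cases
$$|\hat v-\tilde w|\le A_{h,\Lambda}\sqrt{\ell\bar p}.$$
Now $\bar p\le e^{-d_G}m$, and $m\ge f_-e^{-d_G}/A$ by (3). Hence $\sqrt{\ell\bar p}\le A\sqrt{\ell/f_-}\;m$. With (7), this shows that $\hat v$ is an $\varepsilon$-weight for any prescribed $\varepsilon$, once the constants are suitably chosen.

*Conclusion.* By Lemma 2, $\hat v>0$ on $G^1$, so $G^1\subset\hat S$. By Proposition 1, some minimizer of $J_{\hat v}$ on $\mathcal F$ lies in $G^1$. Every $\hat C$ is therefore a minimizer on $\mathcal F$ contained in $G^K$, and the proof of Theorem 1 applies to it.

Finally, $\hat C$ and an oracle are both within $\delta\le1$ of $G$. Lemma 1 gives
$$\mathcal R(\hat C)-\mathcal R^*\le4\delta\int(d_G+1)|w|\le A\delta,$$
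and it remains to replace $\delta$ by $\delta/A$. ∎

## 5 Position of the oracle

Let $p$ be the density of $X$, and let $\|\cdot\|$ be the norm of $L^2(p)$. The Bayes estimator is
$$\pi_\mu(y)=\mathbb E[\bar x\mid X=y]=y+\sigma^2\nabla\ln p(y).$$
The risk $\mathcal R(C)$ differs from $\|\pi_C-\pi_\mu\|^2$ by a constant independent of $C$.

### 5.1 Small noise

Theorem 1 does not hold merely because the oracle equals $G$. Let $H$ be the mean curvature vector of $G$, the trace of its second fundamental form $\mathrm{II}$. It never vanishes identically on a closed manifold.

**Proposition 3.** *Fix $G$ and $f$ of class $C^\infty$. As $\sigma\to0$, every oracle $C$ satisfies*
$$\mathcal R^*=\mathcal R(G)-\frac{\sigma^4}4\int|H|^2d\mu+O(\sigma^5),\qquad \Big\|\pi_C-\pi_G-\frac{\sigma^2}2H\circ\pi_G\Big\|=O(\sigma^{5/2}).$$

The same displacement is known for log-density ridges [18]. The expansion of $\pi_\mu$ used below is also known; see [14, 18] for versions of it.

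*Proof.* On $G^{\tau/2}$, Laplace's method gives $p=(2\pi\sigma^2)^{-q/2}e^{-d_G^2/2\sigma^2}a_\sigma$, where
$$a_\sigma(y)=f(\pi_Gy)\,\det\big(I-\langle y-\pi_Gy,\mathrm{II}\rangle\big)^{-1/2}+O(\sigma^2)\quad\text{in }C^1 .$$
Extend $H$ and $T=\nabla_G\ln f$ by composing with $\pi_G$ and multiplying by a smooth cutoff supported in this tube and equal to $1$ near $G$. Then
$$\|\pi_\mu-\pi_G-\sigma^2(T+H/2)\|=O(\sigma^3).$$
Since $T\perp\nabla d_G^2$, we also have $\operatorname{div}(Tp)=O(p)$.

For $C\in\mathcal F$, put $u=(d_G^2-d_C^2)/2$. Almost everywhere,
$$\nabla u=\pi_C-\pi_G,\qquad u=\langle y-\pi_Gy,\nabla u\rangle-\tfrac12|\nabla u|^2 .$$
Suppose $\|\nabla u\|=O(\sigma^2)$. Then $\int|u|p=O(\sigma^3)$, and integration by parts gives $\int\langle\nabla u,T\rangle p=O(\sigma^3)$. Consequently
$$\mathcal R(C)-\mathcal R(G)=\Big\|\nabla u-\frac{\sigma^2}2H\Big\|^2-\frac{\sigma^4}4\int|H|^2d\mu+O(\sigma^5). \tag{9}$$
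This applies to an oracle, because $\mathcal R(C)\le\mathcal R(G)$ implies $\|\nabla u\|\le2\|\pi_\mu-\pi_G\|$.

It also applies to $G_t=\{x+tH(x):x\in G\}$ with $t=\sigma^2/2$. Indeed $\pi_{G_t}(y)$ is smooth in $(t,y)$ near $\{0\}\times G$, and its $t$-derivative on $\{0\}\times G$ is $H$. For this competitor the first term of (9) is $O(\sigma^6)$. Comparing the two instances of (9) proves both claims. ∎

### 5.2 Large ambient dimension

The constant $\varepsilon_0$ of Theorem 1 must depend on $D$, as the next result shows already for a circle.

**Proposition 4.** *Fix $\sigma$, $G\subset\mathbb R^d$ and $\mu$. Regard $G$ as a subset of $\mathbb R^D$, and let $C_D$ be an oracle there. As $D\to\infty$, the risk of $C_D$ tends to the Bayes risk, and $d_{C_D}\to0$ uniformly on the convex hull of $G$.*

*Proof.* Take $\sigma=1$ and write $X=(S,Z)\in\mathbb R^d\times\mathbb R^{D-d}$. Then $\pi_\mu(X)=\nabla\Phi(S)$ for the convex function $\Phi(s)=\ln\int e^{\langle s,x\rangle-|x|^2/2}d\mu(x)$.

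Let $\Phi_j$ be the maximum of the tangent affine functions of $\Phi$ at the first $j$ points of a dense sequence. Then $\nabla\Phi_j\to\nabla\Phi$ boundedly and almost everywhere. Up to an additive constant,
$$\Phi_j(s)=\max_{i\le j}\{\langle s,a_i\rangle-|a_i|^2/2+\beta_i\}\quad\text{with all }\beta_i>0 .$$
Consider $C=\bigcup_{i\le j}\{a_i\}\times\{z:|z|=\beta_i/\sqrt D\}$. The nearest point of $X$ in $C$ lies above the $a_i$ that maximizes
$$\langle S,a_i\rangle-|a_i|^2/2+\beta_i|Z|/\sqrt D-\beta_i^2/(2D).$$
Since $|Z|/\sqrt D\to1$ in probability, $\pi_C(X)-\nabla\Phi_j(S)\to0$ in $L^2$. As $j$ is arbitrary, optimality gives $\|\pi_{C_D}-\pi_\mu\|\to0$.

In particular $\mathbb E\,d_{C_D}^2(\nabla\Phi(S))\to0$. The range of the mean map $\nabla\Phi$ is the relative interior of the convex hull of $G$, so the law of $\nabla\Phi(S)$ has that hull as its support. The functions $d_{C_D}$ are 1-Lipschitz, and uniform convergence follows. ∎

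## 6 Discussion

For closed manifolds and small Gaussian noise, the statistical notion of a best shape introduced in [5] agrees with the topological one. Neither the dimension nor the regularity of the candidates needs to be prescribed. The negative part of $p-\sigma^2\Delta p$ keeps the set near the manifold, and log-concavity on Voronoi cells forces its holes to close.

The result has several limits. The threshold $\varepsilon_0$ comes from a compactness argument and is not explicit. We give no efficient algorithm for the minimization in Section 4. We do not claim that the oracle of an arbitrary restricted collection, or the complex selected by the slope heuristics, is topologically correct. Theorem 2 applies to them only when they lie near $G$ and have risk close to $\mathcal R^*$.

Boundaries and crossings, which occur in the examples of [5], are not covered. Near such points the limiting Bayes estimator is no longer a projection, and the local minimizers remain to be identified. Proposition 3 also suggests that the Hausdorff error of the oracle is of order $\sigma^2$, but we have proved this order only in mean square.

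## Appendix: proof of Proposition 1

### A.1 Bounds on the scale of the noise

Let $J_v(C)\le\min J_v+\varepsilon f_-$. We first show that $G\subset C^{R_0}$ for some $R_0=R_0(D)$.

Let $R\ge4$ and suppose that $E=\{x\in G:d_C(x)\ge R\}$ is nonempty. Put $\psi=d_C^2-d_{C\cup E}^2\ge0$ and $\Gamma(x)=\int\psi\,\kappa_x$, so that $J_v(C)-J_v(C\cup E)=\int\Gamma\,d\mu$. By (1) and (2),
$$\Gamma(x)\ge\tfrac12\psi(x)-A(1+d_C(x)).$$

If $d_E(x)\le R/4$, then $d_C(x)\ge3R/4$ and $\psi(x)\ge\frac89d_C(x)^2$. Hence $\Gamma(x)\ge R^2/6$ for large $R$.

If $x\in G\setminus E$, then $d_C(x)<R$, so $\Gamma(x)\ge-AR$. If in addition $d_E(x)>R$, then $\psi$ vanishes on $B(x,(d_E(x)-R)/2)$, and (1) and (2) give $|\Gamma(x)|\le ARe^{-(d_E(x)-R)/4}$. Thus $\Gamma\ge-ARe^{-d_E/R}$ on $G\setminus E$.

Let $\{x_i\}$ be a maximal $R$-separated subset of $E$. The balls $B(x_i,R/4)$ are disjoint, and $e^{-d_E(x)/R}\le A\sum_ie^{-|x-x_i|/R}$. When $\tau\ge4R$, (3) gives
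$$\int\Gamma\,d\mu\ge(R^2/A-AR)\,R^k\sum_if(x_i).$$
For a large $R=R_0(D)$ this is at least $f_-$, a contradiction. So $G\subset C^{R_0}$.

Set $K_1=2K+R_0$ and $C'=C\cap G^{K_1}$. Every point of $G^K$ has its nearest points of $C$ in $C'$, so $d_{C'}=d_C$ on $G^K$. Elsewhere $d_{C'}\ge d_C$ and $v\le0$. Hence $J_v(C')\le J_v(C)$. For $v=w$, which is strictly negative outside $G^K$, the inequality is strict unless $C'=C$. This proves (i).

### A.2 Reduction to a flat problem

We may assume $L\ge R_0$, so that the sets in (ii) satisfy $d_H(C,G)\le L$. Suppose that (ii) fails along a sequence $(G_j,f_j,v_j,C_j)$ with $\varepsilon_j\to0$ and a common dimension $k$. Choose coordinates at a point of $G_j$ such that either $d_{C_j}(0)>\delta$, or $C_j$ contains a point $(0,b)$ with $\delta<|b|\le L$. Along a subsequence $d_{C_j}\to d_C$ locally uniformly, where
$$d_H(C,P)\le L,\qquad C\ne P .$$

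Call $\eta:\mathbb R^k\to[0,1]$ a *cutoff* if it is 1-Lipschitz and equals $1$ outside a compact set. Define
$$C_\eta=\{(a,\eta(a)b):(a,b)\in C\}\cup P_\eta,\qquad P_\eta=\{(a,0):\eta(a)=0\}.$$
Then $d_H(C_\eta,P)\le L$. Extend $(a,b)\mapsto(a,\eta(a)b)$ from the slab $\{|b|\le L\}$ to a continuous map $\mathcal T$ of $\mathbb R^D$ that is the identity outside a compact set. The closed sets $C_j'=\mathcal T(C_j)\cup P_\eta$ satisfy $d_{C_j'}\to d_{C_\eta}$ locally uniformly.

The sets $C_j'$ and $C_j$ agree outside a fixed ball $B(0,R_1)$. Where their distance functions differ, the smaller one is attained in that ball, so $|y|\le d_{G_j}(y)+L+R_1$. Lemma 2 therefore allows dominated convergence in the inequality $(J_{v_j}(C_j')-J_{v_j}(C_j))/f_j(0)\ge-\varepsilon_j$. We obtain
$$\int(d_{C_\eta}^2-d_C^2)\,w_0\ge0,$$
and the integral converges absolutely.

Let $Z$ be a standard Gaussian vector of $\mathbb R^q$. For almost every $s$, the integration by parts of Lemma 1, performed in $z$ alone, gives
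$$\theta(s)^2:=\mathbb E\,|\pi_C(s,Z)-(s,0)|^2=q+\int d_C^2(s,z)\,w_0(s,z)\,dz .$$
Define $\theta_\eta$ in the same way from $C_\eta$. By Fubini's theorem,
$$\int_{\mathbb R^k}(\theta_\eta^2-\theta^2)\,ds\ge0\quad\text{for every cutoff }\eta. \tag{10}$$
We show that (10) forces $C=P$, which is the required contradiction.

### A.3 Rigidity of the flat problem

From here on, constants may also depend on $L$. A nearest point $(a,b)$ of $(s,z)$ is a maximizer of
$$2\langle z,b\rangle-|a-s|^2-|b|^2 . \tag{11}$$
Comparing with a point within distance $L$ of $(s,0)$ shows that, for both $C$ and $C_\eta$,
$$|a-s|^2+|b|^2\le4L|z|+L^2. \tag{12}$$
In particular $\theta$ is bounded.

**Lemma 3.** *Let $\beta=1/(4k)$. Then $\theta_\eta^2\le A\,\theta^{2-2\beta}$ almost everywhere, uniformly over cutoffs $\eta$.*

*Proof.* Fix $s$, and put $r(z)=|\pi_C(s,z)-(s,0)|$. Let $U(z)$ be the maximum of (11) over $C$. The function $U$ is convex, and $U(z)\le2|z|r(z)$. Bounding $U$ by its means over unit balls gives $\sup_{|z|\le N}U\le A_N\theta$.

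Take $N\ge L$ and $(a',b')\in C$ with $b'\neq 0$. Testing (11) at $z=Nb'/|b'|$ gives $N|b'|\le|a'-s|^2+A_N\theta$. Multiply by $|b'|/N$, and use $|b'|\le L$ and Young's inequality. This yields
$$|b'|^2\le\frac{2L}N|a'-s|^2+A_N\theta^2, \tag{13}$$
which is also true when $b'=0$.

Fix $\lambda>1$ with $1-\lambda^{-2}<\beta$, and then $N$ with $1+2L/N<\lambda$. Write $\pi_{C_\eta}(s,z)=(a',\eta'b')$, where $\eta'=\eta(a')$ and either $(a',b')\in C$, or $\eta'=0$ and $b'=0$. Put
$$t=|a'-s|,\qquad (a,b)=\pi_C(s,\lambda z),\qquad r=r(\lambda z).$$
Comparing $(a',\eta'b')$ with $(a,\eta(a)b)\in C_\eta$ in (11) gives
$$t^2\le2\eta'\langle z,b'-b\rangle+2(\eta'-\eta(a))\langle z,b\rangle+r^2 .$$
If $\eta'>0$, the optimality of $(a,b)$ at $(s,\lambda z)$ gives $2\lambda\langle z,b'-b\rangle\le t^2+|b'|^2$. Also $|\eta'-\eta(a)|\le t+r$ and $|b|\le r$. In every case,
$$t^2\le\lambda^{-1}(t^2+|b'|^2)+2(t+r)r|z|+r^2 .$$
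By (13) and the choice of $N$, the terms in $t$ can be absorbed on the left. Hence
$$t^2+|b'|^2\le A\big(\theta^2+(1+|z|^2)\,r(\lambda z)^2\big).$$

Take the expectation at $z=Z$. A change of variables and Hölder's inequality give
$$\mathbb E\big[(1+|Z|^2)\,r(\lambda Z)^2\big]\le\theta^{2-2\beta}\,\Big(\mathbb E\Big[(1+|Z|^2)^{1/\beta}\,r(Z)^2\,e^{(1-\lambda^{-2})|Z|^2/(2\beta)}\Big]\Big)^{\beta}.$$
The last expectation is bounded, by (12) and the choice of $\lambda$. Since $\theta$ is bounded, the lemma follows. ∎

We finish with De Giorgi's slicing argument. Put $I(R)=\int_{|s|\le R}\theta^2$, and let $R$ be large. The region $R\le|s|\le2R$ contains $\lfloor\sqrt R/3\rfloor$ disjoint annuli of width $3\sqrt R$. By Hölder's inequality, one of them, say $\mathcal A$, satisfies
$$\int_{\mathcal A}\theta^{2-2\beta}\le AR^{-1/2}R^{k\beta}I(2R)^{1-\beta}\le AR^{-1/4}(1+I(2R)).$$
Choose a radial cutoff $\eta$ that rises from $0$ to $1$ across the middle third of $\mathcal A$.

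Let $s\notin\mathcal A$, and let $l\ge\sqrt R$ be its distance to this middle third. Suppose that $4L|z|+L^2<l^2$. By (12), $\pi_{C_\eta}(s,z)$ equals $(s,0)$ if $s$ lies on the inner side of $\mathcal A$, and equals $\pi_C(s,z)$ if $s$ lies on the outer side. The remaining values of $z$ contribute at most $Ae^{-l}$ to $\theta_\eta(s)^2$. So (10) and Lemma 3 give
$$I(R)\le A\int_{\mathcal A}\theta^{2-2\beta}+AR^ke^{-\sqrt R}\le AR^{-1/4}(1+I(2R)).$$

Start from $I(R)\le AR^k$ and apply this inequality $4k+1$ times. We obtain $I(R)\le AR^{-1/4}$ for all large $R$. Since $I$ is nondecreasing, $\theta=0$ almost everywhere. Then $d_C=d_P$, so $C=P$. This proves (ii). ∎
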